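\documentclass[11pt]{article}

\usepackage{amsfonts,amsthm,amsmath,amssymb,bm}
\usepackage{geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\def\bbE{\mathbb{E}}
\def\bbI{\mathbb{I}}
\def\bbP{\mathbb{P}}
\def\cL{{\mathcal L}}
\def\bfi{{\bm{i}}}
\def\bfj{{\bm{j}}}
\def\eps{\varepsilon}
\def\mle{\hat{\rho}_{\mathrm{MLE}}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A short proof that a diffusion of haplotype frequencies can reveal the recombination rate in finite time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A finite stretch of a diffusion path usually determines a drift parameter only up to some error. Griffiths and Jenkins found that the recombination rate in the two-locus Wright--Fisher diffusion is an exception: with positive probability the observed information explodes in finite time, and the maximum likelihood estimator is then exact. Here we give an elementary proof of this result. Explosion is obtained by stopping a single bounded submartingale, with no comparison theorem, auxiliary diffusion, or boundary classification. The argument allows any mutation matrices, and a small modification allows any rates of recombination and mutation. We also show that, from an interior initial state, the information diverges precisely when a haplotype is first lost. This justifies a step implicit in the original proof of exactness and confirms a conjecture of Griffiths and Jenkins.
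\end{abstract}

\section{Introduction}
Recombination can rebuild a haplotype from its constituent alleles however rare that haplotype has become, whereas the fluctuations due to genetic drift die away as its frequency approaches zero. A trajectory of haplotype frequencies is therefore especially informative about recombination near the boundary of the state space. Selection, whose estimation from a diffusion path goes back to \citet{wat:1979}, has no such effect. A closer analogue is immigration in a continuous branching process \citep{ove:1998}.

\citet{gri:jen:2023} made this precise for a continuously observed two-locus Wright--Fisher diffusion. Their central result has two parts. If the rates are small, mutation is parent-independent, and all haplotypes are initially present, then the observed information is infinite by a given time with positive probability (their Theorem~3). When the information explodes, their estimator equals the true recombination rate (their Theorem~2).

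The first part is the harder one. Its original proof couples a haplotype frequency to a one-locus diffusion through the comparison theorem of \citet{ike:wat:1977}, and then invokes a divergence result for that diffusion due to \citet{bar:etal:2004} and corrected by \citet{tay:2007}. It remains to know that, with positive probability, the frequency reaches zero in the allotted time while the path stays inside two prescribed sets; this is asserted without further argument. General results on reaching a boundary, such as \citet[Theorem~5.7]{fil:lar:2016}, use a time change and a Bessel process and require an initial state close to the boundary. The later work of \citet{jen:2024} settles the corresponding questions for mutation and selection using separating times, a theory based on one-dimensional scale functions and speed measures. We know of no other proof for recombination.

In this paper we replace all of these steps by a direct calculation. We write down a bounded function of three haplotype frequencies whose drift is bounded below, and whose variance is bounded away from zero, for as long as the function and one chosen frequency are both positive. Optional stopping then shows that the frequency can be the first of the two to vanish, and It\^o's formula for its logarithm shows that the information diverges when it does. Both devices are classical. The first is the exponential barrier used in Hopf's maximum principle \citep[see][]{pro:wei:1967}. The second is a form of McKean's argument \citep{mck:1969,may:etal:2011}, used for a similar divergence by \citet{bay:xin:2026}. Our contribution to this part is the choice of function.

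For the second part we keep the idea of Griffiths and Jenkins that the error is a martingale divided by its quadratic variation, and shorten the calculation by avoiding any factorisation of the covariance matrix. Their argument also needs the information to \emph{diverge} at the explosion time, as opposed to jumping there from a finite value. We add a proof of this, by showing that the first loss of a haplotype is never the loss of two. Results of that kind were obtained by \citet{cor:etal:2017} for pure genetic drift, and by \citet[Theorem~1.10]{eps:pop:2016} under a `cleanness' condition on the drift at the boundary which the recombination model does not satisfy.

The rest of the paper is organised as follows. Section~\ref{sec:model} sets out the model and proves two short lemmas. Section~\ref{sec:explosion} proves explosion and Section~\ref{sec:exact} proves exactness. Section~\ref{sec:general}, which is not needed for the original results, removes the restriction on the rates, and Section~\ref{sec:discussion} contains some closing remarks. None of the results just cited is used in the proofs.

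\section{Model and preliminaries}
\label{sec:model}
\subsection{Two-locus diffusion}
There are $K\geq2$ alleles at locus A and $L\geq 2$ at locus B. Haplotype $\bfi=(i,j)$ has frequency $x_\bfi=x_{ij}$, the allele frequencies are $x_{i\cdot}=\sum_l x_{il}$ and $x_{\cdot j}=\sum_k x_{kj}$, and $D_{ij}(x)=x_{ij}-x_{i\cdot}x_{\cdot j}$ is the coefficient of linkage disequilibrium. The diffusion $X$ starts from $x(0)$, takes values in the simplex of frequencies, and has generator
\[
\cL=\frac12\sum_{\bfi,\bfj}V_{\bfi\bfj}(x)\frac{\partial^2}{\partial x_\bfi\partial x_\bfj}+\sum_\bfi\mu_\bfi(x)\frac{\partial}{\partial x_\bfi},\qquad V_{\bfi\bfj}(x)=x_\bfi(\delta_{\bfi\bfj}-x_\bfj).
\]
The drift is $\mu=c-\rho D$, where $\rho\geq0$ is the recombination rate and
\[
c_{ij}(x)=\frac{\theta_A}{2}\sum_{k=1}^K x_{kj}(P^A_{ki}-\delta_{ik})+\frac{\theta_B}{2}\sum_{l=1}^L x_{il}(P^B_{lj}-\delta_{jl})
\]
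describes mutation, with known rates $\theta_A,\theta_B\geq0$ and stochastic matrices $P^A,P^B$. Set $\kappa=\rho+\theta_A/2+\theta_B/2$. Collecting the negative terms gives
\begin{equation}
\label{eq:drift}
\mu_\bfi(x)=\beta_\bfi(x)-\kappa x_\bfi,\qquad 0\leq\beta_\bfi(x)\leq\kappa,
\end{equation}
where $\beta_\bfi$ is a polynomial with non-negative coefficients.

We work with a filtration satisfying the usual conditions. By It\^o's formula, while $X$ is in a region where $f$ is smooth, $f(X)$ has drift $\cL f$ and infinitesimal variance $\Gamma(f):=\Gamma(f,f)\geq 0$, where
\[
\Gamma(f,h)=\nabla f^\top V\nabla h=\sum_\bfi x_\bfi\,\partial_\bfi f\,\partial_\bfi h-\Big(\sum_\bfi x_\bfi\partial_\bfi f\Big)\Big(\sum_\bfi x_\bfi\partial_\bfi h\Big).
\]

\subsection{The estimator}
The observed information and its explosion time are
\[
I_t=\int_0^t\sum_\bfi\frac{D_\bfi(X(s))^2}{X_\bfi(s)}\dd s,\qquad S=\inf\{t\geq0:\:I_t=\infty\},
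\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. Let $g_\bfi(x)=-D_\bfi(x)/x_\bfi$ if $x_\bfi>0$, and $g_\bfi(x)=0$ otherwise. For $t<S$ with $I_t>0$, define
\[
\hat\rho_t=\frac1{I_t}\int_0^t g(X(s))^\top\dd\widetilde X(s),\qquad \widetilde X(t)=X(t)-\int_0^tc(X(s))\dd s.
\]
Given the path on $[0,T]$, the estimator $\mle$ of \citet{gri:jen:2023} is $\max\{0,\hat\rho_T\}$ if $T<S$, and $\lim_{t\uparrow S}\hat\rho_t$ if $S\leq T$. The limit has a meaning only when $S>0$, which is automatic if $x(0)$ is in the interior of the simplex.

\subsection{Two lemmas}
The first lemma is the usual law of large numbers for continuous martingales, in a convenient form.

\begin{lemma}
\label{lem:martingale}
Let $\zeta_n\uparrow\zeta$ be stopping times, and suppose that $N$ stopped at each $\zeta_n$ is a continuous local martingale with $N_0=0$. Then almost surely, for every $\eps>0$,
\[
\sup_{t<\zeta}\big(|N_t|-\eps\langle N\rangle_t\big)<\infty.
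\]
\end{lemma}
\begin{proof}
Stopped at $\zeta_n$, each of the processes $\exp(\pm2\eps N-2\eps^2\langle N\rangle)$ is a positive supermartingale started at $1$, so it exceeds a level $a$ with probability at most $1/a$. Let $n\to\infty$ and then $a\to\infty$, for each rational $\eps>0$.
\end{proof}

\begin{lemma}
\label{lem:log}
Let $Y$ be the total frequency of a set of haplotypes, with $Y(0)>0$. Write $b(t)$ for its drift, $\zeta$ for its first zero, and $J_t=\int_0^t\dd s/Y(s)$. Almost surely on $\{\zeta<\infty\}$,
\[
J_\zeta=\infty\qquad\text{and}\qquad\lim_{t\uparrow\zeta}\frac{\log Y(t)}{J_t}=b(\zeta)-\frac12.
\]
\end{lemma}
\begin{proof}
The drift $b$ is bounded and continuous, and $Y$ has infinitesimal variance $Y(1-Y)$. So for $t<\zeta$,
\[
\log Y(t)=\log Y(0)+\int_0^t\Big(b(s)-\frac{1-Y(s)}2\Big)\dd J_s+N_t,
\]
where $N$ is a local martingale with $\langle N\rangle\leq J$. If $J_\zeta$ were finite, Lemma~\ref{lem:martingale} would make the right-hand side bounded, contradicting $Y(\zeta)=0$. Hence $J_t\uparrow\infty$, and Lemma~\ref{lem:martingale} gives $N_t=o(J_t)$. Now divide by $J_t$.
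\end{proof}

\section{Explosion of the information}
\label{sec:explosion}
By the first assertion of Lemma~\ref{lem:log}, the information explodes if a haplotype is lost while both of its alleles survive. It is therefore enough to show that $(1,1)$ can be lost while $(1,2)$ and $(2,1)$ are still present. The following is Theorem~3 of \citet{gri:jen:2023}, without the assumption of parent-independent mutation.

\begin{theorem}
\label{thm:explode}
Let $\kappa<\frac12$ and let $x(0)$ be an interior point of the simplex. Then $\bbP(I_T=\infty)>0$ for every $T>0$.
\end{theorem}
\begin{proof}
Write $y=x_{11}$ and $q=x_{12}x_{21}$, and define
\[
f=q-\eps(1+y^\alpha),\qquad \alpha=\tfrac12-\kappa\in(0,\tfrac12],\qquad\eps=\tfrac12q(x(0)).
\]
Then $f(x(0))>0$. At any point with $y>0$ and $f\geq0$ we have $1-y\geq q\geq\eps$ and, using \eqref{eq:drift},
\begin{align*}
\cL q&=\mu_{12}x_{21}+\mu_{21}x_{12}-q\geq-2q\geq-1, &
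\Gamma(q,y^\alpha)&=-2\alpha qy^\alpha\leq0,\\
\cL y^\alpha&\leq\alpha y^{\alpha-1}(1-y)\big(\kappa-\tfrac{1-\alpha}2\big)\leq0, &
\Gamma(y^\alpha)&=\alpha^2y^{2\alpha-1}(1-y)\geq\alpha^2\eps.
\end{align*}
Thus, with $C=1$ and $v=\alpha^2\eps^3$,
\begin{equation}
\label{eq:barrier}
\cL f\geq-C\quad\text{and}\quad\Gamma(f)\geq v>0\qquad\text{on }\{y>0,\ f\geq0\}.
\end{equation}

Let $H_t=f(X(t))-t/T$, and let $\sigma$ be the first time at which $H$ or $X_{11}$ is zero. Since $f<1$, we have $\sigma<T$. Take $\lambda=2(C+1/T)/v$. Before time $\sigma$, the bounded continuous process $e^{\lambda H}$ has drift
\[
\lambda e^{\lambda H}\Big(\cL f-\frac1T+\frac\lambda2\Gamma(f)\Big)\geq0.
\]
Stopping at $\sigma\wedge\inf\{t:\:X_{11}(t)\leq1/n\}$ and letting $n\to\infty$ gives $\bbE\, e^{\lambda H_\sigma}\geq e^{\lambda H_0}>1$. Hence $\bbP(H_\sigma>0)>0$.

On this event $\sigma$ is the first zero of $X_{11}$, and
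\[
|D_{11}(X(\sigma))|=X_{1\cdot}(\sigma)X_{\cdot1}(\sigma)\geq q(X(\sigma))>0.
\]
So $D_{11}(X)^2$ is bounded away from zero near $\sigma$, while $\int_0^\sigma\dd t/X_{11}(t)=\infty$ by Lemma~\ref{lem:log}. It follows that $I_T\geq I_\sigma=\infty$.
\end{proof}

The proof asks for linkage disequilibrium only at time $\sigma$. In particular, an initial state with $D(x(0))=0$ needs no separate treatment.

\section{Estimation without error}
\label{sec:exact}
\subsection{Error of the estimator}
We first show that the error vanishes on any path along which the information diverges.

\begin{proposition}
\label{prop:error}
For any initial state, almost surely on $\{I_S=\infty\}$ we have $\hat\rho_t\to\rho$ as $t\uparrow S$.
\end{proposition}
\begin{proof}
At almost every time before $S$ the integrand of $I$ is finite, so $x_\bfi g_\bfi=-D_\bfi$ for every $\bfi$. As $\sum_\bfi D_\bfi=0$, this gives $Vg=-D$, and both $-g^\top D$ and $g^\top Vg$ equal the integrand of $I$. Since $\widetilde X$ has drift $-\rho D$ and infinitesimal covariance $V$,
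\[
\int_0^tg(X(s))^\top\dd\widetilde X(s)=\rho I_t+N_t,\qquad\langle N\rangle_t=I_t,\qquad t<S,
\]
where $N$ is a local martingale. By monotone convergence $I_t\uparrow I_S$ as $t\uparrow S$. Lemma~\ref{lem:martingale}, with $\zeta_n=\inf\{t:\:I_t\geq n\}$, now gives $\hat\rho_t-\rho=N_t/I_t\to0$ on $\{I_S=\infty\}$.
\end{proof}

\subsection{Time of explosion}
Proposition~\ref{prop:error} is what the original martingale argument establishes. The definition of $S$ leaves open the possibility that $I_S<\infty$ although $I_t=\infty$ for every $t>S$. One might expect this if all the haplotypes carrying some allele were lost together, since numerators in $I$ would then vanish along with denominators. The next result excludes it. Let $\tau$ be the first time at which some haplotype frequency is zero.

\begin{proposition}
\label{prop:time}
Let $x(0)$ be an interior point of the simplex. Almost surely on $\{\tau<\infty\}$, exactly one haplotype frequency is zero at time $\tau$, and $I_\tau=\infty$. Consequently $S=\tau$ almost surely.
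\end{proposition}
\begin{proof}
Consider the event that $\tau<\infty$ and two given haplotype frequencies $Y_1,Y_2$ both vanish at $\tau$. Their drifts at that time, $b_1$ and $b_2$, are non-negative by \eqref{eq:drift}. Apply Lemma~\ref{lem:log} to $Y_1$, $Y_2$ and $Y=Y_1+Y_2$, and call the three integrals $J^1$, $J^2$ and $J$. All three diverge as $t\uparrow\tau$, and $\gamma:=\frac12-b_1-b_2\geq0$ because $\log Y\leq0$. There are two cases.
\begin{enumerate}
\item[(i)] One drift is positive, say $b_2>0$. Put $G=Y_1/Y$ and $R=J^1$. Since $J\leq R$,
\[
\log G=-(\gamma+b_2)R+\gamma J+o(R)\leq-b_2R+o(R).
\]
\item[(ii)] Both drifts are zero. Put $G=Y_1Y_2/Y^2$ and $R=J^1+J^2$. Since $1/Y_1+1/Y_2\geq4/Y$, we have $J\leq R/4$ and
\[
\log G=-\tfrac12R+J+o(R)\leq-\tfrac14R+o(R).
\]
\end{enumerate}
In each case $\dd J=G\dd R$, and $G\leq e^{-\delta R}$ near $\tau$ for some $\delta>0$. This makes $J_\tau$ finite, so the event is null.

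Thus a single haplotype $(i,j)$ is lost at $\tau$. Since $K,L\geq2$, both of its alleles survive and $D_{ij}(X(\tau))\neq0$. Lemma~\ref{lem:log} gives $I_\tau=\infty$. Finally, $I_t<\infty$ for $t<\tau$ because the integrand is continuous in the interior.
\end{proof}

In particular, for an interior initial state the events $\{I_T=\infty\}$ and $\{\tau\leq T\}$ agree up to a null set, as conjectured in Section~6 of \citet{gri:jen:2023}. We also obtain their Theorem~2.

\begin{theorem}
\label{thm:exact}
For any rates, mutation matrices and initial state, $\mle=\rho$ almost surely on $\{0<S\leq T\}$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:error} it suffices that $I_S=\infty$ almost surely on $\{0<S<\infty\}$. For an interior initial state this is Proposition~\ref{prop:time}. Appendix~\ref{sec:appendix} reduces any other initial state to that case.
\end{proof}

\section{Larger rates of recombination and mutation}
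\label{sec:general}
The hypothesis $\kappa<\frac12$ kept the drift of $X_{11}$ small throughout the simplex. Whatever the rates, this drift is small when haplotype $(2,2)$ is nearly fixed, and the function $f$ can be adapted to exploit that region alone.

\begin{theorem}
\label{thm:general}
Theorem~\ref{thm:explode} holds for all $\rho,\theta_A,\theta_B\geq0$.
\end{theorem}
\begin{proof}
Keep $y=x_{11}$. Let $p$ be the point of the simplex with $(p_{12},p_{21},p_{22})=(1,1,m)/(m+2)$. Since $\mu_{11}$ vanishes at the vertex $x_{22}=1$, we can fix a positive integer $m$ for which $\mu_{11}(p)<\frac14$. Choose a smooth function $\chi$ with values in $[0,1]$, supported in $\{\mu_{11}<(1-y)/4\}$ and equal to $1$ on an open neighbourhood $U$ of $p$. Define
\[
f=q-\eps-\eta h,\qquad q=x_{12}x_{21}x_{22}^m,\qquad h=\chi\sqrt y,\qquad\eps=\tfrac12q(x(0)),
\]
with $\eta\in(0,\eps]$ to be chosen. Again $f(x(0))>0$ and $f<q\leq x_{12}x_{21}$, so the last two paragraphs of the proof of Theorem~\ref{thm:explode} apply once \eqref{eq:barrier} is verified for some $C$ and $v$. We work on $\{y>0,\ f\geq0\}$, where $1-y\geq q\geq\eps$.

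As $\Gamma(\sqrt y)=(1-y)/4$, the Cauchy--Schwarz inequality shows that $\Gamma(\chi,\sqrt y)$ and $\Gamma(h)$ are bounded. Therefore
\[
\cL h=\frac{\chi}{2\sqrt y}\Big(\mu_{11}-\frac{1-y}4\Big)+\sqrt y\,\cL\chi+\Gamma(\chi,\sqrt y)
\]
is bounded above, and $\cL f$ is bounded below. On $U$ we have $\Gamma(q,h)=-\frac12(m+2)q\sqrt y\leq0$, so $\Gamma(f)\geq\eta^2\eps/4$ there. Off $U$,
\[
\Gamma(q)=(m+2)^2q^2\sum_\bfi\frac{(p_\bfi-x_\bfi)^2}{x_\bfi}\geq\eps^2|x-p|^2
\]
is bounded away from zero. For small $\eta$ the same is true of $\Gamma(f)\geq\frac12\Gamma(q)-\eta^2\Gamma(h)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
We have shown that, from any interior state and in any interval of time, the two-locus diffusion has a positive probability of losing a haplotype, and that the first such loss determines the recombination rate. High mutation rates cannot prevent this, because mutation and recombination both create a haplotype only from others that share an allele with it, and these may all be rare at once. This is consistent with the simulations of \citet[Table~1]{gri:jen:2023}, in which a small fraction of estimates were exact even for $\theta_A=\theta_B=5$.

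Two questions remain. Our argument gives the explicit bound $\bbP(I_T=\infty)\geq(e^{\lambda H_0}-1)/(e^\lambda-1)$, but this is very crude, and it would be useful to know how the probability really decays as the rates grow. With more than two loci the information is a matrix, and one can ask which combinations of the recombination rates are determined when the first haplotype is lost.

\appendix
\section{Initial states on the boundary}
\label{sec:appendix}
Here we check that $I_S=\infty$ almost surely on $\{0<S<\infty\}$ for an arbitrary $x(0)$. The idea is to restart the diffusion at a small positive time and discard the alleles which are absent.

The functions $f_n=e^{-nx_\bfi}/n$ tend uniformly to zero, while
\[
\cL f_n=e^{-nx_\bfi}\Big(\frac n2x_\bfi(1-x_\bfi)-\mu_\bfi\Big)\longrightarrow-\beta_\bfi\,\bbI\{x_\bfi=0\}
\]
boundedly and pointwise. Taking expectations in It\^o's formula gives $\bbE\int_0^t\beta_\bfi(X(s))\,\bbI\{X_\bfi(s)=0\}\dd s=0$ for every $t$. Also, the integrand of $I$ is finite at almost every time before $S$. By Fubini's theorem, almost every $s>0$ therefore has the property that, almost surely on $\{s<S\}$,
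\begin{equation}
\label{eq:absent}
X_\bfi(s)=0\quad\Longrightarrow\quad\beta_\bfi(X(s))=D_\bfi(X(s))=0\qquad\text{for every }\bfi.
\end{equation}

Fix such an $s$ and a set $E$ of haplotypes for which the event $F=\{s<S,\ X(s)\text{ has support }E\}$ has positive probability. This event is determined at time $s$. By \eqref{eq:absent}, a haplotype is absent only if one of its alleles is absent, so $E$ is a product $E_A\times E_B$. Moreover, for $\bfi\notin E$ the polynomial $\beta_\bfi$ vanishes at a point with support $E$. Its coefficients are non-negative, so each of its monomials contains a variable indexed outside $E$. The drift of $Z=\sum_{\bfi\notin E}X_\bfi$ is thus at most a constant multiple of $Z$, and Gronwall's inequality gives $\bbE[\bbI_FZ(t)]=0$ for all $t\geq s$.

Conditionally on $F$, then, the process after time $s$ is a Wright--Fisher diffusion on the haplotypes $E_A\times E_B$, started in the interior of their simplex, with a drift of the form \eqref{eq:drift}. The other haplotypes contribute nothing further to $I$. If $E_A$ or $E_B$ has one element then $D$ vanishes from time $s$ onwards, and $S=\infty$. Otherwise the proof of Proposition~\ref{prop:time} applies, and shows that $I_S=\infty$ almost surely on $F\cap\{S<\infty\}$. Taking the union over $E$, and over a sequence of such times $s\downarrow0$, completes the argument.

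\end{document}
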